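\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assume}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\hb}{\widehat{\beta}}
\DeclareMathOperator{\supp}{supp}

\title{Scaled Heavy Lasso: optimal error at every stationary point, without localization or moment conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Heavy Lasso combines the non-convex Student loss with an $\ell_1$ penalty. Existing guarantees for such estimators hold near the truth or inside a bounded set. We show that these restrictions disappear when the scale of the loss solves the Student likelihood equation. With $n\gtrsim s\log(ep/s)$ observations, every stationary point in the whole space attains the minimax rate $\sqrt{s\log(ep/s)/n}$, whatever the size of the signal. Noise independent of a centered design needs no moments, symmetry or density, and a small fraction of the responses may be adversarial. For Gaussian designs the guarantee holds if and only if the degrees of freedom satisfy $\nu>1$. For sub-Gaussian designs it holds for all large enough $\nu$. Under a non-degeneracy condition, the stationary point is unique and a soft-thresholding iteration converges to it linearly from zero. For the original fixed-scale estimator, we determine with exact constants the signal sizes at which local and global minimizers begin to fail.
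\end{abstract}

Keywords: robust regression; Lasso; Student loss; non-convex optimization; stationary points; non-asymptotic bounds

\section{Introduction}

In sparse linear regression, a vector $\beta^*\in\mathbb R^p$ with $s$ non-zero entries is estimated from $n$ observations, where $p$ may be much larger than $n$. Under Gaussian noise the minimax $\ell_2$ rate is $\sqrt{s\log(ep/s)/n}$, and a suitably tuned Lasso attains it \cite{rwy,blt}. Under heavy-tailed noise, a few large residuals can dominate the squared loss.

One remedy is a convex robust loss. The quantile loss \cite{bc} and the Huber loss \cite{dorsi} require no noise moments, and Huber-type estimators also tolerate adversarial responses \cite{dt,sf,thompson,mnw}. Another remedy is a redescending loss, under which the influence of a residual tends to zero as it grows. The Heavy Lasso of Mai \cite{mai} is of this type. Theorem 1 of \cite{mai} states that its global minimizer has $\ell_2$ error $O(\sqrt{s\log p/n})$ and $\ell_1$ error $O(s\sqrt{\log p/n})$ when the noise has mean zero and finite variance.

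Redescending losses are not convex, and their theory relies on localization. Loh \cite{loh} controls the stationary points that obey an $\ell_1$ constraint and lie within a fixed distance of $\beta^*$; see also \cite{evdg}. The work closest to ours is that of Mei, Bai and Montanari \cite[Section 4.4]{mbm}, extended to gross errors in \cite{zmsx}. They constrain the parameter to a Euclidean ball and obtain the rate $\sqrt{s\log p/n}$ at all stationary points in it. They prove uniqueness when $n\gtrsim s\log^2p$. Their constants depend on the radius of the ball and on the noise law.

In this work we remove the localization. We let the scale of the Student loss solve its own likelihood equation, and prove the following.
\begin{itemize}
\item Every stationary point attains the minimax rate, with constants that depend neither on $\beta^*$ nor on the noise law (Theorem \ref{thm:main}). A version with $\log p$ covers bounded designs under restricted eigenvalue and fourth-moment conditions (Theorem \ref{thm:bounded}).
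\item For Gaussian designs, $\nu>1$ is the exact condition on the degrees of freedom (Proposition \ref{prop:nu}).
\item With a fixed scale, the bound of \cite{mai} cannot hold for all signals. We find the exact thresholds for the standard Gaussian design (Theorem \ref{thm:fixed}).
\item Uniqueness holds in the whole space as soon as $n\gtrsim s\log(ep/s)$, and a linearly convergent iteration finds the solution (Theorem \ref{thm:unique}).
\end{itemize}
The minimax rate itself is also attained by convex methods under their own assumptions. However, we know of no earlier guarantee that combines it with adversarial responses, no moment condition, and tuning that uses neither the noise scale nor the number of outliers.

Several ingredients come from earlier work. Copas \cite{copas} and Kent and Tyler \cite{kt} proved that estimating the scale jointly makes the Student likelihood unimodal in the location model when $\nu\ge1$. This can fail in regression \cite{gabrielsen}, and our result is a high-probability counterpart for sparse regression. A penalty proportional to an estimated scale is the idea of the square-root and scaled Lasso \cite{bcw,sz}. Optimality conditions are used to bound the support size in \cite{bc,mbm}, and sparsity of thresholding iterates is used in \cite{xz}.

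Section \ref{sec:method} presents the method and its guarantees, and Section \ref{sec:algo} treats computation and uniqueness. Section \ref{sec:concl} concludes. All proofs are in Appendix \ref{sec:proofs}.

\section{Problem and Method}\label{sec:method}

\subsection{Model and Method}

Let $(x_i,\epsilon_i)$, $i=1,\dots,n$, be i.i.d.\ copies of $(x,\epsilon)\in\mathbb R^p\times\mathbb R$. We observe $x_i$ and
\[
y_i=x_i^\top\beta^*+\epsilon_i ,
\]
except that an adversary who sees the whole sample may replace at most $\alpha n$ responses. The setting of \cite{mai} has $\alpha=0$. Fix $1\le s\le p$, let $S$ index the $s$ largest entries of $|\beta^*|$, and put $t_s=\|\beta^*_{S^c}\|_2$. Thus $t_s=0$ when $\beta^*$ is $s$-sparse.

Write $r_i(\beta)=y_i-x_i^\top\beta$. For a scale $\tau>0$, define
\[
Q_\tau(\beta)=\frac{\tau}{2n}\sum_{i=1}^n\log\Big(1+\frac{r_i(\beta)^2}{\tau^2}\Big)+\lambda\|\beta\|_1 .
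\]
The criterion of \cite{mai}, with penalty level $\lambda(\nu+1)/\sqrt\nu$, is a constant multiple of $Q_{\sqrt\nu}$. Set $w(u)=1/(1+u^2)$, $\psi(u)=uw(u)$, and
\[
W(\beta,\tau)=\frac1n\sum_{i=1}^n w\big(r_i(\beta)/\tau\big),\qquad
G(\beta,\tau)=\frac1n\sum_{i=1}^n\psi\big(r_i(\beta)/\tau\big)x_i .
\]
A vector $\beta$ is a \emph{stationary point} of $Q_\tau$ if $G(\beta,\tau)\in\lambda\,\partial\|\beta\|_1$. This includes all local minimizers and saddle points. A \textbf{scaled Heavy Lasso} is any solution $(\hb,\widehat\tau)\in\mathbb R^p\times(0,\infty)$ of
\begin{equation}\label{eq:system}
G(\beta,\tau)\in\lambda\,\partial\|\beta\|_1,\qquad W(\beta,\tau)=a:=\frac{\nu}{\nu+1}.
\end{equation}
The second equation is the likelihood equation for the scale of a Student law with $\nu$ degrees of freedom. The true noise need not follow that law.

\subsection{Intuition on the scale equation}

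At a fixed scale, no error bound can hold for all signals. Indeed, a global minimizer satisfies $\lambda\|\hb\|_1\le Q_\tau(0)$, and $Q_\tau(0)$ grows only logarithmically with the size of $\beta^*$. The proof in \cite{mai} applies a local curvature inequality to $\hb$ without showing that $\hb$ lies in the local region. It also uses $\E\psi(\epsilon/\tau)=0$, which does not follow from $\E\epsilon=0$.

The scale equation supplies curvature through the identity
\begin{equation}\label{eq:identity}
\psi'=2w^2-w .
\end{equation}
By Jensen's inequality, an average weight $a$ forces an average second derivative of at least $a(2a-1)$. This is positive exactly when $\nu>1$, and it holds at any distance from $\beta^*$. For a Gaussian design, Stein's lemma converts this average into a gradient that points away from $\beta^*$.

\subsection{Theoretical guarantee}

\begin{assume}\label{as:noise}
Either $\epsilon$ is independent of $x$ and $\E x=0$, or $(x,-\epsilon)$ has the same law as $(x,\epsilon)$.
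\end{assume}

The first alternative allows every noise law. The second allows an intercept and noise that depends on $x$. Both give $\E[\phi(\epsilon)x]=0$ for every bounded odd function $\phi$.

\begin{assume}\label{as:design}
For some $\mu\in(0,1]$ and $L\ge1$:
\\
(A1): $\mu\|v\|_2^2\le\E(x^\top v)^2\le\|v\|_2^2$ for all $v$;
\\
(A2): $\|x^\top v\|_{L^q}\le L\sqrt q\,\|x^\top v\|_{L^2}$ for all $v$ and $q\ge2$;
\\
(A3): either $x$ is centered Gaussian, independent of $\epsilon$, and $\nu>1$; or $\nu\ge\nu_0(L)$, a sufficiently large constant depending only on $L$.
\end{assume}

The noise enters the error bound only through a quantile. Let $\sigma>0$ be any number with $\Pp(|\epsilon|>\sigma)\le1/(2\nu+2)$. For $\delta\in(0,1)$, put
\[
\varrho=\lambda\sqrt s+\sqrt{\frac{\log(1/\delta)}{n}}+\alpha\sqrt{\log(e/\alpha)},
\]
where the last term is zero if $\alpha=0$.

\begin{theorem}\label{thm:main}
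Under Assumptions \ref{as:noise} and \ref{as:design}, there are $C,c>0$, depending only on $(L,\mu,\nu)$, with the following property. If $\lambda\ge C\sqrt{\log(ep/s)/n}$ and $\varrho\le c$, then with probability at least $1-\delta$:
\begin{enumerate}
\item[(i)] For all $\tau>0$, every stationary point $\hb$ of $Q_\tau$ with $W(\hb,\tau)\ge a$ satisfies $\|\hb-\beta^*\|_2\le C(\tau\varrho+t_s)$.
\item[(ii)] Every solution of \eqref{eq:system} satisfies
\[
\|\hb-\beta^*\|_2\le C(\sigma\varrho+t_s).
\]
If $t_s=0$, it also satisfies $\|\hb\|_0\le C\varrho^2/\lambda^2$ and $\|\hb-\beta^*\|_1\le C\sigma\varrho^2/\lambda$.
\end{enumerate}
\end{theorem}

For example, let $\beta^*$ be $s$-sparse, and take $\alpha=0$, $\delta=(s/(ep))^s$ and $\lambda=C\sqrt{\log(ep/s)/n}$. Once $n\gtrsim s\log(ep/s)$, every solution obeys
\[
\|\hb-\beta^*\|_2\lesssim\sigma\sqrt{\frac{s\log(ep/s)}{n}},\qquad
\|\hb-\beta^*\|_1\lesssim\sigma s\sqrt{\frac{\log(ep/s)}{n}},\qquad
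\|\hb\|_0\lesssim s .
\]
These rates are minimax already for Gaussian noise \cite{rwy,blt}. If $s$ is unknown, one may take $\lambda=C\sqrt{\log(ep)/n}$. Neither choice involves $\sigma$, $\alpha$ or $\|\beta^*\|_2$. Part (i) applies to the unmodified Heavy Lasso, and its condition on the average weight can be checked from the data.

The paper \cite{mai} assumes bounded entries and a restricted eigenvalue condition in place of (A1) and (A2). We cover such designs under an additional fourth-moment condition.

\begin{assume}\label{as:bounded}
For some $\mu\in(0,1]$ and $L\ge1$:
\\
(B1): $\|x\|_\infty\le1$;
\\
(B2): $\E(x^\top v)^2\ge\mu\|v\|_2^2$ whenever $\|v_{S^c}\|_1\le3\|v_S\|_1$;
\\
(B3): $\|x^\top v\|_{L^4}\le L\|x^\top v\|_{L^2}$ for all $v$, and $\nu\ge\nu_0(L)$.
\end{assume}

\begin{theorem}\label{thm:bounded}
Let Assumptions \ref{as:noise} and \ref{as:bounded} hold, with $\alpha=0$ and $t_s=0$. There are $C,c>0$, depending only on $(L,\mu,\nu)$, with the following property. If $\lambda\ge C\sqrt{\log(2np/\delta)/n}$ and $\lambda\sqrt s\le c$, then with probability at least $1-\delta$ every solution of \eqref{eq:system} satisfies
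\[
\|\hb-\beta^*\|_2\le C\sigma\lambda\sqrt s,\qquad \|\hb-\beta^*\|_1\le C\sigma\lambda s .
\]
On the same event, these bounds hold with $\tau$ in place of $\sigma$ for every stationary point of any $Q_\tau$ with $W(\hb,\tau)\ge a$.
\end{theorem}

\subsection{Sharpness}

The condition $\nu>1$ in Theorem \ref{thm:main} cannot be relaxed.

\begin{proposition}\label{prop:nu}
Let $0<\nu\le1$, $\alpha=0$ and $x\sim N(0,I_p)$, and let $\epsilon$ be an independent random sign. There are $C,c>0$, depending only on $\nu$, with the following property. If $C\sqrt{\log(ep)/n}\le\lambda\le c$, there is a $1$-sparse $\beta^*$ for which \eqref{eq:system} has a solution with $\hb=0$, with probability at least $1-1/(ep)$. Here $\|\beta^*\|_2\ge c$ if $\nu<1$, and $\|\beta^*\|_2\ge c\sqrt\lambda$ if $\nu=1$.
\end{proposition}

The next result gives the range of signals over which the fixed-scale estimator works. Call $\beta^*$ \emph{flat} if it has exactly $s$ non-zero entries, all of the same magnitude.

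\begin{theorem}\label{thm:fixed}
Let $\alpha=0$, $t_s=0$ and $x\sim N(0,I_p)$, and let $\epsilon$ be symmetric, unimodal and independent of $x$. Fix $\tau>0$ and $\zeta\in(0,1)$, and put $\varrho_0=\lambda\sqrt s$ and $B=\|\beta^*\|_2/\tau$. There are $C,c>0$, depending only on $\zeta$ and the law of $\epsilon/\tau$, with the following property. If $\lambda\ge C\sqrt{\log(ep)/n}$ and $\varrho_0\le c$, then with probability at least $1-1/(ep)$:
\begin{enumerate}
\item[(i)] If $\varrho_0B\le1-\zeta$, every stationary point of $Q_\tau$ has $\ell_2$ error at most $C\tau\varrho_0$. If $\beta^*$ is flat and $\varrho_0B\ge1+\zeta$, then $0$ is a strict local minimizer.
\item[(ii)] If $\varrho_0B\le(1-\zeta)\log(1/\varrho_0)$, every global minimizer has $\ell_2$ error at most $C\tau\varrho_0$. If $\beta^*$ is flat and $\varrho_0B\ge(1+\zeta)\log(1/\varrho_0)$, every global minimizer has $\ell_2$ error at least $\tau/(2\varrho_0)$.
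\end{enumerate}
\end{theorem}

For flat signals between the two thresholds, the global minimizer is accurate, but the EM iteration of \cite{mai}, which starts at zero, never moves.

\section{A soft-thresholding algorithm with a scale update}\label{sec:algo}

Data augmentation for the Student loss alternates between computing weights and solving a weighted Lasso \cite{mai}. Algorithm \ref{alg} adds a scale update and replaces the weighted Lasso by one soft-thresholding step. Here $\mathcal S(z,\lambda)=\operatorname{sign}(z)(|z|-\lambda)_+$ acts on each coordinate. An iteration costs $O(np)$ operations and the solution of one monotone scalar equation, which we take to be exact.

\begin{algorithm}[H]
\caption{Scaled Heavy Lasso}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} data, $\lambda$, $\nu$, step size $\gamma$. Set $\beta^{(0)}=0$.
\FOR{$t=0,1,2,\dots$}
\STATE Find $\tau>0$ with $W(\beta^{(t)},\tau)=\nu/(\nu+1)$.
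\STATE Set $r_i=r_i(\beta^{(t)})$ and $w_i=w(r_i/\tau)$.
\STATE Set $\beta^{(t+1)}=\mathcal S\big(\beta^{(t)}+\frac{\gamma}{n}\sum_iw_ir_ix_i,\ \gamma\lambda\tau\big)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $A(\tau)=\E w(\epsilon/\tau)$. If $\Pp(\epsilon=0)<a$, there is a unique $\tau_*>0$ with $A(\tau_*)=a$. The number $V=\E\psi^2(\epsilon/\tau_*)$ is then positive and does not change when the noise is rescaled.

\begin{theorem}\label{thm:unique}
Let Assumptions \ref{as:noise} and \ref{as:design} hold, with $t_s=0$ and $\Pp(\epsilon=0)<a$. Let $0<\gamma\le\kappa$, where $\kappa=\kappa(L,\mu,\nu)$ is given by Lemma \ref{lem:curv}. There are $C,c>0$, depending only on $(L,\mu,\nu,\gamma,V)$, with the following property. If $\lambda\ge C\sqrt{\log(ep/s)/n}$ and $\varrho\le c$, then with probability at least $1-\delta$ the system \eqref{eq:system} has exactly one solution in $\mathbb R^p\times(0,\infty)$. On the same event, Algorithm \ref{alg} is well defined and
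\[
\|\beta^{(t)}-\hb\|_2\le3(1-\gamma\kappa/8)^t\,(\|\beta^*\|_2+\tau_*)\qquad\text{for all }t\ge0 .
\]
\end{theorem}

\section{Conclusion}\label{sec:concl}

A fixed scale limits the size of the signals that the Heavy Lasso can estimate. Adding the Student scale equation removes this limit and makes all stationary points rate-optimal, with no side constraint or pilot estimator.

We have not optimized the constants or carried out numerical experiments. Three questions remain open: the smallest admissible $\nu$ for a given non-Gaussian design, whether uniqueness holds with constants free of $V$, and whether it holds under Assumption \ref{as:bounded}.

\appendix
\section{Proofs}\label{sec:proofs}

Write $\Delta=\beta-\beta^*$ for the point under consideration, and $b=\|\Delta\|_2/\tau$. The population versions of $W$ and $G$ are
\[
\overline W=\E\,w\big((\epsilon-x^\top\Delta)/\tau\big),\qquad
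\overline G=\E\,\psi\big((\epsilon-x^\top\Delta)/\tau\big)x .
\]
We write $P_n$ for the average over the uncontaminated sample and $P$ for its expectation. The set $\mathbb B_K$ consists of the $K$-sparse vectors in the Euclidean unit ball. We use $|\psi|\le1/2$, $|\psi'|\le1$, $|w'|\le1$ and $|\psi''|\le2$.

Lemmas \ref{lem:dev} and \ref{lem:curv} are stated and proved at the end. The deviation level $d_K$ of Lemma \ref{lem:dev} satisfies
\begin{equation}\label{eq:dK}
d_K\le\theta\lambda\sqrt K+C_1\varrho\quad(K\ge s),\qquad \theta:=\frac{C_1}{\lambda}\sqrt{\frac{\log(ep/s)}{n}} .
\end{equation}
The hypotheses let us make $\theta$ and $\varrho$ smaller than any prescribed constant. Constants $C,c$ inside the proofs may change from line to line, and never depend on $\theta$ or $\varrho$.

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
Work on the event of Lemma \ref{lem:dev}. Let $G(\hb,\tau)=\lambda z$ with $z\in\partial\|\hb\|_1$, and let $W(\hb,\tau)\ge a$. Put $J=S\cup\supp\hb$, $K=|J|$ and $U=\lambda\sqrt K$.

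\medskip\noindent Step 1: Stationarity limits the support.
\\
We have $|G_j|=\lambda$ on $J\setminus S$. Lemmas \ref{lem:dev} and \ref{lem:curv}(a) therefore give
\[
U\le\lambda\sqrt s+\|G_J\|_2\le\varrho+\min(1,b)+d_K .
\]
Inserting \eqref{eq:dK} with $\theta\le1/2$ yields
\begin{equation}\label{eq:support}
U\le2\min(1,b)+C\varrho,\qquad d_K\le2\theta\min(1,b)+C\varrho .
\end{equation}
In particular $\overline W\ge a-2\theta-C\varrho\ge a_0$, so Lemma \ref{lem:curv}(b) applies.

\medskip\noindent Step 2: The error bound.
\\
For $j\in J\setminus S$ we have $z_j\Delta_j=|\hb_j|-z_j\beta_j^*\ge-|\beta_j^*|$. Hence
\[
\Delta_J^\top G_J\ge-\lambda\sqrt s\,\|\Delta\|_2-Ut_s .
\]
On the other hand, $\|\Delta_{J^c}\|_2\le t_s$, and the two lemmas give
\[
\Delta_J^\top G_J\le\Delta^\top\overline G+bt_s+d_K\|\Delta\|_2\le-\kappa b\|\Delta\|_2+bt_s+d_K\|\Delta\|_2 .
\]
Together with \eqref{eq:support}, these show that, for a constant $C_2$,
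\[
\kappa b\|\Delta\|_2\le(2\theta b+C_2\varrho)\|\Delta\|_2+(3b+C_2\varrho)t_s .
\]
Take $\theta\le\kappa/8$. If $C_2\varrho<\kappa b/4$, the display gives $\frac\kappa2b\|\Delta\|_2\le4bt_s$. Thus
\begin{equation}\label{eq:dich}
b\le4C_2\varrho/\kappa\qquad\text{or}\qquad\|\Delta\|_2\le8t_s/\kappa ,
\end{equation}
which proves (i).

\medskip\noindent Step 3: The scale.
\\
Suppose that $W=a$ and that the first case of \eqref{eq:dich} holds. Then $A(\tau)\le a+d_K+b\le a+(1-a)/4$ for small $\varrho$. The definition of $\sigma$ gives
\begin{equation}\label{eq:scale}
\tfrac34(1-a)\le1-A(\tau)\le\tfrac12(1-a)+\sigma^2/\tau^2,\qquad\text{so}\qquad\tau\le2\sqrt{\nu+1}\,\sigma .
\end{equation}
This proves the $\ell_2$ bound in (ii). If $t_s=0$, the first case of \eqref{eq:dich} always holds, and \eqref{eq:support} gives $K\le C\varrho^2/\lambda^2$. Finally, $\|\Delta\|_1\le\sqrt K\|\Delta\|_2$.
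\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:bounded}]
Put $\ell=\sqrt{\log(2np/\delta)/n}$, $\pi_1=(24L^2)^{-2}$ and $m_0=\pi_1/20$. By hypothesis, $\ell/\lambda$ and $\lambda\sqrt s$ are as small as we need. Let $\sigma_1\ge0$ be the smallest number with $\Pp(|\epsilon|>\sigma_1)\le\pi_1$. Let $\varsigma$ be the sign of $\epsilon$, chosen by an independent fair coin when $\epsilon=0$. Assumption \ref{as:noise} gives $\E\varsigma x=0$. Define
\begin{align*}
f_0(t)&=|t|,\qquad f_1(t)=\min\{(-\varsigma t)_+,1\},\\
f_2(t)&=\big(\tfrac13-2\cdot\mathbf 1\{|\epsilon|>\sigma_1\}\big)\min(t^2,|t|)-2\min(|t|^3,|t|).
\end{align*}
These functions vanish at $0$ and are $10$-Lipschitz in $t$.

\medskip\noindent Step 1: Concentration.
\\
For an absolute constant $C_3\ge1$, with probability at least $1-\delta$,
\begin{align}
\|G(\beta^*,\tau)\|_\infty+|W(\beta^*,\tau)-A(\tau)|&\le C_3\ell&&\text{for all }\tau>0,\label{eq:ev1}\\
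|(P_n-P)f_k(x^\top v)|&\le C_3\ell\|v\|_1&&\text{for }\ell\le\|v\|_1\le1/\ell,\ k=0,1,2.\label{eq:ev2}
\end{align}
For \eqref{eq:ev1}, apply \eqref{eq:bv} and \eqref{eq:vc} below to half-lines in $\epsilon$, with $g$ equal to $1$ or to a coordinate of $x$. Then use Markov's inequality with $q\asymp n\ell^2$ and a union bound.

For \eqref{eq:ev2}, consider the ball $\|v\|_1\le R$. Symmetrization and contraction bound the expected supremum by $CR\sqrt{\log(2p)/n}$. Since $|f_k|\le10R$ on this ball, the bounded differences inequality and a union bound over the $O(\log n)$ dyadic values of $R$ give the claim. By homogeneity, the bound for $f_0$ holds for all $v$.

Now let $\hb$ be stationary for $Q_\tau$, with $W\ge a$. Put
\[
v=\Delta/\tau,\quad Z=x^\top v,\quad m=\|Z\|_{L^2},\quad d=C_3\ell\|v\|_1,\quad \tilde\epsilon=\epsilon/\tau,\quad u=\tilde\epsilon-Z .
\]
We will show that
\begin{equation}\label{eq:goal}
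\|v\|_2+P_n|Z|\le C\lambda\sqrt s,\qquad\|v\|_1\le C\lambda s .
\end{equation}
This is immediate if $\|v\|_1\le\ell$, so assume $\|v\|_1>\ell$. Stationarity gives
\begin{equation}\label{eq:kkt}
-v^\top G\le\lambda(\|v_S\|_1-\|v_{S^c}\|_1).
\end{equation}

\medskip\noindent Step 2: We have $d<m/(8L^2)$.
\\
Otherwise $|v^\top G|\le P_n|Z|\le m+d\le9L^2d\le\lambda\|v\|_1/2$. Then \eqref{eq:kkt} puts $v$ in the cone of (B2), and
\[
\|v\|_1\le4\sqrt{s/\mu}\;m\le32L^2C_3\ell\sqrt{s/\mu}\,\|v\|_1<\|v\|_1 ,
\]
a contradiction.

\medskip\noindent Step 3: We have $m\le m_0$ and $\tau\ge2\sigma_1$.
\\
Suppose that $m>m_0$, and put $v'=m_0v/m$ and $Z'=x^\top v'$. By (B1) and Step 2, $\ell\le m_0\le\|v'\|_1\le1/\ell$. H\"older's inequality and (B3) give $\E|Z'|\ge m_0/L^2$. Since $\E\varsigma Z'=0$,
\[
Pf_1(Z')\ge\tfrac12\E|Z'|-m_0^2\ge m_0/(4L^2).
\]
Also $|u|\ge(-\varsigma Z)_+\ge(-\varsigma Z')_+$ and $\min(u^2,1)\le2(1-w(u))$. By \eqref{eq:ev2} and Step 2,
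\[
\sqrt{2/(\nu+1)}\ge P_n\min(|u|,1)\ge P_nf_1(Z')\ge m_0/(8L^2),
\]
which is false for $\nu\ge\nu_0(L)$.

Thus $m\le m_0$. It follows that $\|v\|_1\le1/\ell$ and $P_n|Z|\le2m\le2m_0$. By \eqref{eq:ev1},
\[
\Pp(|\epsilon|>\tau/2)\le5(1-A(\tau))\le5\big(1-a+P_n|Z|+C_3\ell\big)\le20m_0=\pi_1 ,
\]
so $\tau\ge2\sigma_1$.

\medskip\noindent Step 4: Curvature.
\\
The quantity $(\psi(\tilde\epsilon)-\psi(\tilde\epsilon-t))t$ is always at least $-\min(t^2,|t|)$. When $|\tilde\epsilon|\le1/2$, Taylor's formula shows that it is also at least $t^2/3-|t|^3$. Since $\sigma_1\le\tau/2$, it is at least $f_2(t)$ in all cases. By Cauchy--Schwarz and (B3),
\[
Pf_2(Z)\ge m^2\big(\tfrac13-2L^2\sqrt{\pi_1}-3L^3m\big)\ge m^2/6 .
\]
Hence \eqref{eq:ev1} and \eqref{eq:ev2} give $-v^\top G\ge m^2/6-2d$. Combining this with \eqref{eq:kkt} and $2d\le\lambda\|v\|_1/2$, we get
\[
m^2/6\le\tfrac32\lambda\|v_S\|_1-\tfrac12\lambda\|v_{S^c}\|_1 .
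\]
So $v$ lies in the cone, and $\mu\|v\|_2^2\le m^2\le9\lambda\sqrt s\|v\|_2$. This proves \eqref{eq:goal}.

If $W=a$, then $A(\tau)\le a+P_n|Z|+C_3\ell\le a+(1-a)/4$, and \eqref{eq:scale} completes the proof.
\end{proof}

In the proofs of Proposition \ref{prop:nu} and Theorem \ref{thm:unique} we use the elementary facts
\begin{equation}\label{eq:slope}
\frac{d}{d\log\tau}\,w(r/\tau)=2\psi^2(r/\tau),\qquad \psi^2(tu)\ge\tfrac14\psi^2(u)\quad\text{for }\tfrac12\le t\le2 .
\end{equation}

\begin{proof}[\bf Proof of Proposition \ref{prop:nu}]
Let $\beta^*=(R,0,\dots,0)$, so that $y=\epsilon+RN$ with $N$ standard normal. Let $\tau_R$ solve $\E w(y/\tau)=a$, and put $k(R)=\E\psi'(y/\tau_R)$. By \eqref{eq:slope} and the implicit function theorem, both are continuously differentiable in $R$. Stein's lemma gives $\overline G(0,\tau_R)=k(R)\beta^*/\tau_R$.

At $R=0$ the weight $w(y/\tau_0)$ is identically $a$, so $k(0)=a(2a-1)$. As $R\to\infty$, $\tau_R/R$ tends to the root $t_\infty$ of $\E w(N/t)=a$. Hence
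\[
k(R)\to\E\psi'(N/t_\infty)=t_\infty\,\E N\psi(N/t_\infty)>0 .
\]
If $\nu<1$, then $k(0)<0$, and we take $R$ to be a positive zero of $k$. If $\nu=1$, then $|k(R)|\le CR$ near $0$, and we take $R=c\sqrt\lambda$. In both cases $\|\overline G(0,\tau_R)\|_\infty\le\lambda/2$, and $\E\psi^2(y/\tau_R)$ is bounded below by a positive constant.

Apply Lemma \ref{lem:dev} with $\delta=1/(ep)$ and $K=1$. By \eqref{eq:slope}, the equation $W(0,\tau)=a$ has a root with $|\log(\widehat\tau/\tau_R)|\le Cd_1$. Since $u\psi'(u)$ is bounded, $\|G(0,\widehat\tau)\|_\infty\le\lambda/2+Cd_1\le\lambda$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:fixed}]
Rescale so that $\tau=1$. Lemma \ref{lem:dev} with $\delta=1/(ep)$ gives $d_K\le\theta\lambda\sqrt K$ for all $K\ge1$, where $\theta>0$ is now a small constant chosen in terms of $\zeta$. Put $q=(1+\theta)/(1-\theta)$ and $R=\|\Delta\|_2$.

\medskip\noindent Step 1: The population gradient.
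\\
Stein's lemma gives $\overline G=-h(R)\Delta$, where $h(R)=\E\psi'(\epsilon+RN)$ and $N$ is an independent standard normal variable. A sum of independent symmetric unimodal variables is symmetric unimodal (Wintner's theorem). It therefore has the law of $YY'$, with $Y\ge0$ and $Y'$ independent and uniform on $[-1,1]$ (Khintchine's theorem). Hence $h(R)=\E w(Y)>0$.

From $\psi'(u)=\int_0^\infty te^{-t}\cos(tu)\,dt$ and dominated convergence,
\[
R^2h(R)=\int_0^\infty te^{-t/R-t^2/2}\,\E\cos(t\epsilon/R)\,dt\longrightarrow1\qquad(R\to\infty).
\]
Let $\Lambda(R)=\int_0^Rth(t)\,dt$. Choose $R_0\ge e$ so that $R^2h(R)$ and $\Lambda(R)/\log R$ lie in $[1/q,q]$ for $R\ge R_0$. Put $h_0=\min_{[0,R_0]}h>0$.

\medskip\noindent Step 2: Stationary points are near or far.
\\
Let $G=\lambda z$ with $z\in\partial\|\beta\|_1$. Write $h=h(R)$ and $D=G-\overline G=\lambda z+h\Delta$. Let $I=\supp\beta$ and $J=I\cup S$.

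On $J\setminus S$ we have $|D_j|\ge\lambda$, while $\|D_J\|_2\le\theta\lambda\sqrt{|J|}$. Hence $\sqrt{|J|}\le\sqrt s/(1-\theta)$, and
\[
hR=\|D_J-\lambda z_J\|_2\le q\varrho_0 .
\]
According to whether $R\le R_0$ or not, this gives
\[
R\le q\varrho_0/h_0\quad\text{(a near point)}\qquad\text{or}\qquad R\ge\max\{R_0,1/(q^2\varrho_0)\}\quad\text{(a far point)}.
\]
We also have $\|D_I\|_2\le\theta\lambda\sqrt{|I|}$. Since $\beta_j$ and $z_j$ have the same sign on $I$,
\[
h\|\Delta_I\|_2\le(1+\theta)\lambda\sqrt{|I|},\qquad
h\|\beta_I^*\|_2=\|h\beta_I+\lambda z_I-D_I\|_2\ge(1-\theta)\lambda\sqrt{|I|}.
\]
Outside $I$ we have $\Delta=-\beta^*$. Therefore $R\le qB$.

\medskip\noindent Step 3: Proof of (i).
\\
A far point requires $\varrho_0B\ge q^{-3}$, and $q^{-3}>1-\zeta$ for small $\theta$. Conversely, let $\beta^*$ be flat with $\varrho_0B\ge1+\zeta$. Then $B\ge R_0$ for small $\varrho_0$, and
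\[
\|G(0,1)\|_\infty\le\frac{Bh(B)}{\sqrt s}+\theta\lambda\le\Big(\frac{q}{1+\zeta}+\theta\Big)\lambda<\lambda .
\]
So $0$ is a strict local minimizer.

\medskip\noindent Step 4: Proof of (ii).
\\
Global minimizers exist because $Q_1$ is coercive, and they are stationary. The segment from $\beta^*$ to a stationary point is supported in $J$. Integrating the gradient along it gives
\begin{equation}\label{eq:increment}
Q_1(\beta)-Q_1(\beta^*)\ge\Lambda(R)-\theta\lambda\sqrt{|J|}\,R-\varrho_0R\ge\Lambda(R)-q\varrho_0R .
\end{equation}
A far global minimizer therefore has $\log R\le q^2\varrho_0R$. By Step 2,
\[
\varrho_0B\ge q^{-3}\log\big(1/(q^2\varrho_0)\big)>(1-\zeta)\log(1/\varrho_0)
\]
for small $\theta$ and $\varrho_0$. This proves the first claim.

For flat $\beta^*$ with $B\ge R_0$, the same integration gives
\[
Q_1(0)-Q_1(\beta^*)\le q\log B-(1-\theta)\varrho_0B .
\]
Choose $\theta$ so that $q<(1-\theta)(1+\zeta)$ and $q^2\le2$. For small $\varrho_0$, the right side is decreasing in $B$ on the range $\varrho_0B\ge(1+\zeta)\log(1/\varrho_0)$, and is at most $-1$ at its left end. At a near point, \eqref{eq:increment} is at least $-q^2\varrho_0^2/h_0>-1$. Hence every global minimizer is far.
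\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:unique}]
Work on the event of Lemma \ref{lem:dev}, on which Theorem \ref{thm:main} also holds. With $b_0$ from Lemma \ref{lem:curv}, define
\[
K_0=\big\lceil(b_0/\gamma+2)^2/\lambda^2\big\rceil,\qquad K_1=s+2K_0,\qquad
\mathcal D=\{\beta:|\supp\beta\setminus S|\le K_0\}.
\]
Then $\lambda\sqrt{K_1}\le C$. By \eqref{eq:dK}, $\xi:=d_{K_1}+\varrho$ can be made as small as we need. Put $\omega=\gamma\kappa/2$.

\medskip\noindent Step 1: The scale is well defined.
\\
Let $\beta$ be $K_1$-sparse. The two lemmas give
\begin{equation}\label{eq:WA}
|W(\beta,\tau)-A(\tau)|\le\xi+\|\Delta\|_2/\tau .
\end{equation}
By \eqref{eq:slope}, $dA/d\log\tau\ge V/2$ on $[\tau_*/2,2\tau_*]$. Thus $W>a$ at $\tau=8(\tau_*+\|\Delta\|_2)/V$. If $\Delta=0$, then $W<a$ at $\tau_*/2$. If $\Delta\ne0$, Lemma \ref{lem:curv}(b) gives $W<a_0+\xi\le a$ at $\tau=\|\Delta\|_2/(2b_0)$.

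In particular, some residual is non-zero, so $W$ is strictly increasing in $\tau$. The equation $W=a$ therefore has a unique root $\tau(\beta)\le C(\tau_*+\|\Delta\|_2)$. At this root $\overline W\ge a-\xi\ge a_0$, so Lemma \ref{lem:curv}(b) applies.

\medskip\noindent Step 2: Progress from any distance.
\\
With $\tau=\tau(\beta)$, let $F(\beta)=\beta+\gamma\tau G(\beta,\tau)$ and $T(\beta)=\mathcal S(F(\beta),\gamma\lambda\tau)$. The map $T$ is one iteration of the algorithm, and $T(\beta)=\beta$ exactly when $(\beta,\tau(\beta))$ solves \eqref{eq:system}.

Let $\beta\in\mathcal D$. Lemma \ref{lem:curv} gives
\[
\|\Delta+\gamma\tau\overline G\|_2^2\le(1-2\gamma\kappa+\gamma^2)\|\Delta\|_2^2\le(1-\omega)^2\|\Delta\|_2^2 .
\]
Hence, for $|J|\le K_1$,
\begin{equation}\label{eq:pre}
\|(F(\beta)-\beta^*)_J\|_2\le(1-\omega)\|\Delta\|_2+\gamma\tau d_{K_1}\le\gamma\tau(b_0/\gamma+1)<\gamma\lambda\tau\sqrt{K_0}.
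\end{equation}
So fewer than $K_0$ coordinates outside $S$ survive thresholding, and $T(\beta)\in\mathcal D$.

Moreover, $|T(\beta)_j-\beta_j^*|\le|F(\beta)_j-\beta_j^*|+\gamma\lambda\tau\mathbf 1\{j\in S\}$. Applying \eqref{eq:pre} with $J=S\cup\supp T(\beta)$, we get
\begin{equation}\label{eq:global}
\|T(\beta)-\beta^*\|_2\le(1-\omega)\|\Delta\|_2+C\xi(\tau_*+\|\Delta\|_2)\le(1-\omega/4)\max(\|\Delta\|_2,R_1),
\end{equation}
where $R_1=4C\xi\tau_*/\omega\le\tau_*$. Thus $T$ maps the closed set $\mathcal N=\{\beta\in\mathcal D:\|\Delta\|_2\le R_1\}$ into itself, and every fixed point in $\mathcal D$ lies in $\mathcal N$.

\medskip\noindent Step 3: Contraction on $\mathcal N$.
\\
Let $\beta,\beta'\in\mathcal N$. Each point of the segment joining them is $K_1$-sparse and within $R_1$ of $\beta^*$. At such a point, \eqref{eq:WA} and the lower bound on $dA/d\log\tau$ show that the root $\tau$ satisfies $|\log(\tau/\tau_*)|\le C\xi$.

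Put $\chi(u)=\psi(u)-u\psi'(u)$. For $\phi\in\{\psi^2,\psi w,\chi,\psi'\}$, both $\phi'(u)$ and $u\phi'(u)$ are bounded. Therefore
\[
\big\|\phi\big((\epsilon-x^\top\Delta)/\tau\big)-\phi(\epsilon/\tau_*)\big\|_{L^2}\le C\xi .
\]
Let $u_i=r_i/\tau$ and $H=\E\psi'(\epsilon/\tau_*)xx^\top$. Since $\psi w$ and $\chi$ are odd, Lemma \ref{lem:dev} gives, for $v,v'\in\mathbb B_{K_1}$,
\begin{gather*}
\frac1n\sum_i\psi^2(u_i)\ge\frac V2,\qquad
\Big|\frac1n\sum_i(\psi w)(u_i)x_i^\top v\Big|+\Big|\frac1n\sum_i\chi(u_i)x_i^\top v\Big|\le C\xi,\\
\Big|v^\top\Big(\frac1n\sum_i\psi'(u_i)x_ix_i^\top-H\Big)v'\Big|\le C\sqrt\xi .
\end{gather*}
Letting $\Delta\to0$ in Lemma \ref{lem:curv}(b) at $\tau=\tau_*$ shows that $H\succeq\kappa I_p$. Also $H\preceq I_p$. Implicit differentiation gives
\[
\nabla\tau=-\frac{\sum_i(\psi w)(u_i)x_i}{\sum_i\psi^2(u_i)},\qquad
\nabla F=I_p-\frac\gamma n\sum_i\psi'(u_i)x_ix_i^\top+\frac\gamma n\sum_i\chi(u_i)x_i(\nabla\tau)^\top .
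\]
Integrate these along the segment. With $J=\supp T(\beta)\cup\supp T(\beta')$, we obtain
\begin{align*}
\|T(\beta)-T(\beta')\|_2&\le\|(F(\beta)-F(\beta'))_J\|_2+\gamma\lambda\sqrt{K_1}\,|\tau(\beta)-\tau(\beta')|\\
&\le(1-\gamma\kappa+C\sqrt\xi)\|\beta-\beta'\|_2\le(1-\omega)\|\beta-\beta'\|_2 .
\end{align*}

\medskip\noindent Step 4: Uniqueness and convergence.
\\
By Banach's theorem, $T$ has exactly one fixed point $\hb$ in $\mathcal N$. By Theorem \ref{thm:main}, any solution of \eqref{eq:system} has at most $C\varrho^2/\lambda^2\le K_0$ non-zero entries. It therefore lies in $\mathcal D$, hence in $\mathcal N$, and equals $(\hb,\tau(\hb))$.

Let $t_0$ be the first time at which $\beta^{(t)}\in\mathcal N$. For $t<t_0$, \eqref{eq:global} gives
\[
\|\hb-\beta^*\|_2\le R_1<\|\beta^{(t)}-\beta^*\|_2\le(1-\omega/4)^t\|\beta^*\|_2 ,
\]
which implies the stated bound. For $t\ge t_0$, Step 3 gives $\|\beta^{(t)}-\hb\|_2\le2R_1(1-\omega)^{t-t_0}$. We conclude using $R_1\le\tau_*$ if $t_0=0$, and $R_1\le(1-\omega/4)^{t_0-1}\|\beta^*\|_2$ otherwise.
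\end{proof}

Let $\Phi$ be the class of continuously differentiable functions with $\phi(-\infty)=0$ and $\int|\phi'|\le4$. It contains $w$, $\psi$, $\psi'$, $\psi^2$, $\psi w$ and $\chi$. The next lemma places no restriction on the size of $\beta$ or $\tau$.

\begin{lemma}\label{lem:dev}
Assume (A1) and (A2). For $1\le K\le p$, let
\[
\eta_K=\frac{K\log(ep/K)+\log(1/\delta)}{n},\qquad d_K=C_1\big(\sqrt{\eta_K}+\alpha\sqrt{\log(e/\alpha)}\big),
\]
and let $d_K=d_p$ for $K>p$. Define
\[
D(g)=\frac1n\sum_i\phi\big(r_i(\beta)/\tau\big)g(x_i)-\E\,\phi\big((\epsilon-x^\top\Delta)/\tau\big)g(x).
\]
There are $C_1,C\ge1$, depending only on $L$, such that the following holds with probability at least $1-\delta$. For all $K$, $\phi\in\Phi$, $\tau>0$, $\|\beta\|_0\le K$ and $v,v'\in\mathbb B_K$,
\[
|D(1)|\le d_K,\qquad|D(x^\top v)|\le d_K,\qquad\text{and, if }d_K\le1,\quad|D(x^\top v\cdot x^\top v')|\le C\sqrt{d_K}.
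\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lem:dev}]
Step 1: Reduction to half-spaces.
\\
Every $\phi\in\Phi$ satisfies
\begin{equation}\label{eq:bv}
\phi(u)=\int\mathbf 1\{u>t\}\,\phi'(t)\,dt .
\end{equation}
Let $y^0=x^\top\beta^*+\epsilon$. If $\supp\beta\subseteq J$ with $|J|=K$, the set $\{(y^0-x^\top\beta)/\tau>t\}$ is a half-space in the variables $(x_J,y^0)$. These half-spaces form a class $\mathcal H_J$ of VC dimension $K+2$. Changing one response changes $\phi$ by at most $4$. Hence $|D(g)|\le4\max_JZ_J(g)+4M(g)$, where
\[
Z_J(g)=\sup_{E\in\mathcal H_J}|(P_n-P)\mathbf 1_Eg|,\qquad M(g)=\max_{|I|\le\alpha n}\frac1n\sum_{i\in I}|g(x_i)| .
\]

\medskip\noindent Step 2: The term $Z_J$.
\\
A class of indicators of VC dimension $K+2$ has $L^2$ covering numbers at most $(2/t)^{CK}$ at radius $t\in(0,1)$, under every probability measure \cite[Theorem 8.3.18]{vershynin}. Apply this, given the data, to the measure with masses proportional to $g(x_i)^2$. Symmetrization and the tail form of Dudley's inequality \cite[Theorem 8.1.6]{vershynin} then give
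\begin{equation}\label{eq:vc}
\|Z_J(g)\|_{L^q}\le C\sqrt{q/n}\;\big\|(P_ng^2)^{1/2}\big\|_{L^q},\qquad q\ge K+1 .
\end{equation}
Let $g=1$ or $g=x^\top v$. Bernstein's inequality bounds the last norm by $C(1+\sqrt{q/n})$. For $q\le n$ we get $\|Z_J(g)\|_{L^q}\le C\sqrt{q/n}$. For $q>n$ the same bound follows from $Z_J(g)\le(P_ng^2)^{1/2}+1$. By Markov's inequality, $Z_J(g)\le C\sqrt{q/n}$ except with probability $e^{-q}$.

The product $g=x^\top v\cdot x^\top v'$ is sub-exponential. Split it at the level $|g|=m:=(n/q)^{1/4}$. Apply \eqref{eq:vc} to the bounded part, and Bernstein's inequality to $|g|\mathbf 1\{|g|>m\}$. Except with probability $2e^{-q}$,
\[
Z_J(g)\le Cm\sqrt{q/n}+2Pg^2/m+C(\sqrt{q/n}+q/n)\le C\big((q/n)^{1/4}+q/n\big).
\]

\medskip\noindent Step 3: The term $M$.
\\
There are at most $\exp(n\alpha\log(e/\alpha))$ sets of size $\lfloor\alpha n\rfloor$. Use Hoeffding's or Bernstein's inequality on each of them. Except with probability $e^{-q}$, this gives $M(g)\le C(\alpha\sqrt{\log(e/\alpha)}+\sqrt{q/n})$ for $g=1$ or $g=x^\top v$. For the product it gives $M(g)\le C(\alpha\log(e/\alpha)+q/n)\le C(\sqrt\alpha+q/n)$.

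\medskip\noindent Step 4: Union bound.
\\
On each support of size $K$, take a $1/4$-net of the unit sphere with at most $9^K$ points. Since $D$ is linear in $v$ and in $v'$, restricting to these nets loses a factor of at most $2$. There are at most $\binom pK^381^K\le\exp(8K\log(ep/K))$ triples $(J,v,v')$. Take $q=20n\eta_K$. The total failure probability is at most $\sum_{K\ge1}7e^{-12K}\delta\le\delta$.
\end{proof}

\begin{lemma}\label{lem:curv}
Under Assumptions \ref{as:noise} and \ref{as:design}, there are $a_0<a$, $\kappa\in(0,1)$ and $b_0>0$, depending only on $(L,\mu,\nu)$, such that for all $\beta$ and $\tau$:
\\
(a) $\|\overline G\|_2\le\min(1,b)$ and $|\overline W-A(\tau)|\le b$;
\\
(b) if $\overline W\ge a_0$, then $b\le b_0$ and $-\Delta^\top\overline G\ge\kappa b\|\Delta\|_2$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lem:curv}]
Put $Z=x^\top\Delta/\tau$, $\tilde\epsilon=\epsilon/\tau$, $u=\tilde\epsilon-Z$ and $m=\|Z\|_{L^2}$. Then $\sqrt\mu\,b\le m\le b$. Assumption \ref{as:noise} gives $\overline G=\E(\psi(u)-\psi(\tilde\epsilon))x$. Part (a) follows from Cauchy--Schwarz and the bounds on $\psi$, $\psi'$ and $w'$. For (b), we may assume $m>0$, and it suffices to show that $m\le C$ and $-\E\psi(u)Z\ge cm^2$.

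\medskip\noindent Case 1: Gaussian design and $\nu>1$.
\\
Take $a_0=(a+1/2)/2\in(1/2,a)$. Stein's lemma, \eqref{eq:identity} and Jensen's inequality give
\[
-\E\psi(u)Z=m^2\,\E\psi'(u)\ge m^2\,\overline W(2\overline W-1)\ge a_0(2a_0-1)m^2 .
\]
The density of $u$ is at most $1/(\sqrt{2\pi}\,m)$, and $\int w=\pi$. Thus $1/2\le\overline W\le\sqrt{\pi/2}/m$, so $m\le3$.

\medskip\noindent Case 2: $\nu\ge\nu_0(L)$.
\\
Take $a_0=1-\pi_0$ with $\pi_0=2/(\nu+1)$. Under the first alternative of Assumption \ref{as:noise}, let $u'=\tilde\epsilon-Z'$, where $Z'$ is an independent copy of $Z$. Under the second, let $u'=\tilde\epsilon+Z$. In both cases $|u'|$ has the law of $|u|$, and $Y=u'-u$ satisfies $\|Y\|_{L^2}\ge m$ and $\|Y\|_{L^4}\le4Lm$. By the Paley--Zygmund inequality,
\[
\frac{\min(m^2/2,1)}{4(4L)^4}\le\E\min(Y^2,1)\le4\,\E\min(u^2,1)\le8(1-\overline W)\le8\pi_0 .
\]
For large $\nu_0$ this gives $m\le128L^2\sqrt{\pi_0}$.

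Now expand $\psi(\tilde\epsilon)=\psi(u+Z)$ around $u$, and use $1-\psi'=(1-w)(1+2w)\le3(1-w)$. We obtain
\begin{align*}
-\E\psi(u)Z=\E(\psi(\tilde\epsilon)-\psi(u))Z&\ge m^2-3\,\E(1-w(u))Z^2-\E|Z|^3\\
&\ge m^2\big(1-12L^2\sqrt{\pi_0}-6L^3m\big).
\end{align*}
This is at least $m^2/2$ when $\nu_0(L)$ is large enough.
\end{proof}

\end{document}
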